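# Tight facial bounds on Lyapunov rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lyapunov rank $\beta(K)$ of a proper cone $K$ counts the independent bilinear equations implied by complementary slackness. Orlitzky found its largest value in each dimension. We ask how far it can exceed the Lyapunov rank of a face. If $F$ is a nontrivial face with conjugate $F^\triangle$, and if $m=\dim K-\dim F-\dim F^\triangle$, we show that $\beta(K)\le\beta(F)+\beta(F^\triangle)+m(m+3)/2$ and find every case of equality. Consequently $\beta(K)\le\sum_k c_k(c_k+1)/2$, where the $c_k$ are the jumps in dimension along any maximal chain of faces, with equality exactly for direct sums of Lorentz cones. The same jumps bound the number of polynomial complementarity equations in each bidegree $(p,q)$ with $p,q\ge1$, and the extremal cones are the same.

## 1 Preliminaries

Lyapunov rank originates with Rudolf, Noyan, Papp, and Alizadeh [16], who wanted to know how many equations can be extracted from the complementarity condition of a cone program. Let $K$ be a *proper* (closed, convex, pointed, and solid) cone in an $n$-dimensional real inner-product space $V$, and let $K^*$ be its dual. The *complementarity set* of $K$ is

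$$C(K):=\{(x,s)\in K\times K^*\mid\langle x,s\rangle=0\}.$$

The linear operators $L$ satisfying $\langle Lx,s\rangle=0$ on $C(K)$ are called *Lyapunov-like*. They form a vector space $\mathbf{LL}(K)$, whose dimension is the *Lyapunov rank* $\beta(K)$. If $s$ is read as a linear functional, then none of this depends on the inner product, and we will change the inner product when convenient.

A *Lorentz cone* is any cone linearly isomorphic to

$$\mathcal L^n_+:=\{(t,x)\in\mathbb R\times\mathbb R^{n-1}\mid\|x\|\le t\}$$

for some $n\ge1$. In particular $\mathcal L^1_+=\mathbb R_+$ and $\mathcal L^2_+\cong\mathbb R^2_+$ qualify. We write $K_1\oplus K_2$ for a sum of cones whose spans meet only at the origin. The direct sums of Lorentz cones are thus the cones of second-order cone programming.

Each face $F$ of $K$ will be regarded as a proper cone in its own span, and $C(F)$ and $\beta(F)$ are computed there. The face is *nontrivial* if $\{0\}\ne F\ne K$. Its *conjugate* is the face $F^\triangle:=K^*\cap F^\perp$ of $K^*$. A chain of faces

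$$\{0\}=F_0\subsetneq F_1\subsetneq\cdots\subsetneq F_r=K$$

is *maximal* if no face can be inserted into it. Its *type* is $(c_1,\ldots,c_r)$, where $c_k:=\dim F_k-\dim F_{k-1}$. In a maximal chain, $F_1$ is a ray. Moreover $F_{k-1}$ is exposed in $F_k$, because it lies in a supporting hyperplane of $F_k$ and in no larger proper face.

## 2 Motivation and background results

Orlitzky [14] proved that $\beta(K)\le\binom n2+1$, a value attained by $\mathcal L^n_+$. For polyhedral cones, Gowda and Tao [5] had found the much smaller bound $\beta(K)\le n$. The first extremal cone has no nontrivial faces other than rays, while polyhedral cones have faces of every dimension. This suggests that faces cost Lyapunov rank, and we will determine how much they cost. The question also has a meaning in optimization. Facial reduction replaces a cone by one of its faces, and we are asking how many equations can be lost in the exchange.

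The answer for a face of codimension $c$ is at most $\binom{c+1}2$, however large the cone. Summing along a maximal chain gives a bound that contains both of those above, and that is attained only by direct sums of Lorentz cones. Dimension and Lyapunov rank alone cannot recognize these sums: Orlitzky and Barbarino [15] observe that $\mathcal L^4_+\oplus\mathbb R^2_+$ shares both numbers with the cone of $3\times3$ real positive-semidefinite matrices. The type of one maximal chain supplies the missing information.

Several of our ingredients have precedents. We use the compact isotropy group of an interior point as Orlitzky [14] does. Related estimates for homogeneous cones occur in Isaev's work on Siegel domains [7]. Looijenga [9, Section 5] studies the stabilizer of a face through its action on that face and its conjugate, in the setting of discrete groups. The normal form that arises in our equality case is a real Siegel domain construction in the spirit of Vinberg [17].

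Section 3 treats Lyapunov rank by Lie theory. Section 4 treats equations of higher degree, where we count leading monomials instead. We need the following known results.

**Proposition 1** (Rudolf et al. [16]; Gowda and Tao [5])**.** *The Lyapunov rank of proper cones is invariant under linear isomorphism and duality, and is additive on direct sums. The space $\mathbf{LL}(K)$ is the Lie algebra of the group $\operatorname{Aut}(K)$ of linear automorphisms of $K$.*

**Theorem 1** (Orlitzky [14], Theorem 6)**.** *If $K$ is a proper cone of dimension $n\ge1$, then $\beta(K)\le\beta(\mathcal L^n_+)=\binom n2+1$.*

**Proposition 2** (Faraut and Korányi [4], I.1.8; Bröcker and tom Dieck [2], II.1.7)**.** *If $K$ is proper and $\xi\in\operatorname{int}(K)$, then the stabilizer $\operatorname{Aut}(K)_\xi$ is compact, and hence preserves some inner product.*

**Proposition 3** (Moreau [11]; the Krein–Rutman extension theorem, see [1])**.** *Let $K$ be a proper cone in $V$.*

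1. *Each $v\in V$ equals $x-s$ for a unique $(x,s)\in C(K)$, and $x$ is the point of $K$ nearest to $v$.*
2. *If a subspace $H$ meets $\operatorname{int}(K)$, then every linear functional on $H$ that is nonnegative on $K\cap H$ extends to one that is nonnegative on $K$.*

**Proposition 4** (Eisenbud [3], 15.3 and 15.17; Hartshorne [6], III.12.8)**.** *Let $I\subseteq\mathbb R[x,s]$ be a bihomogeneous ideal, and let $\operatorname{in}(I)$ be its initial ideal for a monomial order. The two ideals have the same dimension in each bidegree. If $X$ and $X_0$ are the subschemes of $\mathbb P^{n-1}\times\mathbb P^{n-1}$ that they respectively define, then $X_0$ is a flat degeneration of $X$, and*

$$\dim H^0(X,\mathcal O(1,1))\le\dim H^0(X_0,\mathcal O(1,1)).$$

## 3 Main results

We begin with some folklore about Lyapunov-like operators.

**Lemma 1.** *Let $K$ be proper and $L\in\mathbf{LL}(K)$.*

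(a) *If $L$ is diagonalizable over $\mathbb R$, then the spectral projections for its largest and smallest eigenvalues map $K$ into $K$. If it has at most two eigenvalues, then $K$ is the direct sum of its intersections with the eigenspaces.*

(b) *If $x\in K$ and $L^2x=0$, then $Lx=0$.*

(c) *If $L$ has rank one, then $K=(K\cap\operatorname{im}L)\oplus(K\cap\ker L)$.*

*Proof.* The projections in (a) are limits of positive multiples of $e^{tL}$ as $t\to\pm\infty$. In (b), the points $e^{tL}x=x+tLx$ lie in $K$ for all real $t$, and $K$ contains no line. In (c), part (b) shows that $L^2\ne0$. Thus $L$ is a multiple of a projection, and (a) applies. ☐

Fix a nontrivial face $F$ of the proper cone $K$, and put

$$A:=\operatorname{span}(F),\qquad B:=(F^\triangle)^\perp,\qquad m:=\dim(B/A).$$

Since $F\times F^\triangle\subseteq C(K)$, we have

$$L(A)\subseteq B\quad\text{for all }L\in\mathbf{LL}(K).\tag{1}$$

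Let $\widehat K$ be the closure of the image of $K$ in $V/B$. Its dual is $F^\triangle$, so it is proper and $\beta(\widehat K)=\beta(F^\triangle)$.

The automorphisms of $K$ that preserve $F=K\cap A$ form a closed subgroup $P$, with Lie algebra

$$\mathfrak p:=\{L\in\mathbf{LL}(K)\mid L(A)\subseteq A\}.$$

They also preserve $B$, and so they act on both $F$ and $\widehat K$. Differentiating gives a homomorphism $\rho:\mathfrak p\to\mathbf{LL}(F)\times\mathbf{LL}(\widehat K)$, whose kernel is

$$\mathfrak n:=\{L\in\mathbf{LL}(K)\mid L(A)=\{0\},\ L(V)\subseteq B\}.$$

We bound the codimension of $\mathfrak p$ and the dimension of $\mathfrak n$ in turn.

**Lemma 2.** $\beta(K)-\dim\mathfrak p\le m$.

*Proof.* Consider the map $(g,a)\mapsto ga$ from $\operatorname{Aut}(K)\times\operatorname{ri}(F)$ to $V$. By (1), its derivative at $(g,a)$ takes values in $g(B)$. Choose $(g,a)$ where the rank is greatest. The rank is constant nearby, so the fiber through $(g,a)$ is locally a manifold of dimension at least $\beta(K)+\dim A-\dim B$.

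Distinct faces have disjoint relative interiors. The fiber is therefore $\{(gh,h^{-1}a)\mid h\in P\}$, which is homeomorphic to $P$. Hence $\dim\mathfrak p\ge\beta(K)-m$. ☐

Choose $\xi\in\operatorname{int}(K)$, and use an inner product invariant under $\operatorname{Aut}(K)_\xi$. Let $M$ be the orthogonal complement of $A$ in $B$, which we identify with $B/A$. Write $\mathfrak{so}(M)$ for the skew operators on $V$ that vanish on $M^\perp$.

**Lemma 3.** *Every member of $\mathfrak k_\xi:=\{L\in\mathfrak n\mid L\xi\in A\}$ annihilates $\xi$ and belongs to $\mathfrak{so}(M)$. Consequently $\dim\mathfrak n\le m+\binom m2$.*

*Proof.* If $L\in\mathfrak k_\xi$, then $L^2\xi=0$, so $L\xi=0$ by Lemma 1(b). Each $e^{tL}$ is thus an isometry, and $L$ is skew. Its image lies in $B$ and is orthogonal to its kernel, which contains $A$. The image therefore lies in $M$, and $L$ vanishes on $M^\perp$. Finally, $\mathfrak k_\xi$ is the kernel of the map $L\mapsto L\xi+A$ from $\mathfrak n$ to $B/A$. ☐

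**Theorem 2.** *Let $F$ be a nontrivial face of a proper cone $K$, and let $m=\dim K-\dim F-\dim F^\triangle$. Then*

$$\beta(K)\le\beta(F)+\beta(F^\triangle)+\frac{m(m+3)}2.$$

*When $m=0$, equality holds if and only if $F$ is a direct summand of $K$. When $m\ge1$, it holds if and only if*

$$K=K_1\oplus\Lambda\oplus K_2\quad\text{and}\quad F=K_1\oplus\mathbb R_+f,$$

*where $\Lambda$ is a Lorentz cone of dimension $m+2$, the ray $\mathbb R_+f$ is extreme in $\Lambda$, and the cones $K_1,K_2$ may be zero.*

*Proof.* Lemmas 2 and 3 give

$$\beta(K)\le m+\dim\rho(\mathfrak p)+\dim\mathfrak n\le\beta(F)+\beta(F^\triangle)+2m+\binom m2,$$

which is the inequality. If $K=F\oplus K_2$, then $F^\triangle\cong K_2^*$ and equality follows from Proposition 1. In the second decomposition $F^\triangle\cong\mathbb R_+\oplus K_2^*$, and equality follows from $\beta(\Lambda)=2+m(m+3)/2$.

Conversely, suppose that equality holds. Every estimate above is then exact:

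1. $\mathfrak p$ has codimension $m$ in $\mathbf{LL}(K)$;
2. $\rho$ is surjective;
3. $L\mapsto L\xi+A$ maps $\mathfrak n$ onto $B/A$;
4. $\mathfrak k_\xi=\mathfrak{so}(M)$.

By the second item, some $D\in\mathfrak p$ acts as $1$ on $A$ and as $-1$ on $V/B$. If $m=0$, then $D^2=1$, and Lemma 1(a) finishes the proof. Assume from now on that $m\ge1$.

For $L\in\mathfrak p$, let $\bar L$ be the induced operator on $B/A=M$. Congruences below are modulo $A$. By the fourth item, the rotations $R\in SO(M)$, extended by the identity on $M^\perp$, belong to $P$ and fix $\xi$.

*Step 1: $\bar L$ is skew for every $L\in\mathfrak n$.* Given $y\in M$, there is an $L\in\mathfrak n$ with $L\xi\equiv y$, unique up to $\mathfrak{so}(M)$. Hence $\sigma(y,z):=\langle\bar Lz,z\rangle$ is well defined on $M\times M$, linear in $y$, and quadratic in $z$. Conjugating $L$ by a rotation shows that $\sigma(Ry,Rz)=\sigma(y,z)$. If $m\ge2$, some rotation negates both $y$ and $z$, and so $\sigma=0$.

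If $m=1$ and $\bar L\ne0$, then $L(\xi+z)\in A$ for some $z\in B$. The closure of $K+A$ is the dual of $F^\triangle$ in $V$, which is invariant under translation by $B$. So is its interior, $\operatorname{int}(K)+A$. Thus $\eta:=\xi+z+a$ is interior to $K$ for some $a\in A$, and $L\in\mathfrak k_\eta$. But Lemma 3, applied at $\eta$, says that $\mathfrak k_\eta=\{0\}$. This contradiction completes the step.

Subtracting an element of $\mathfrak{so}(M)$, we obtain for each $y\in M$ a unique $T_y\in\mathfrak n$ such that

$$T_y\xi\equiv y\quad\text{and}\quad\bar T_y=0.$$

It depends linearly on $y$, satisfies $RT_yR^{-1}=T_{Ry}$, and maps $V\to B\to A\to\{0\}$.

*Step 2: the form of $T_y$.* The commutator $[T_y,T_z]\in\mathfrak n$ induces zero on $B/A$ and sends $\xi$ into $A$, so it equals $T_0=0$. For fixed $x\in V$, the bilinear map $(y,z)\mapsto T_zT_yx\in A$ is therefore symmetric. It depends only on $x+B$. Since rotations act trivially on $A$ and $V/B$, it is also rotation-invariant. Hence

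$$T_zT_yx=\langle y,z\rangle\varphi(x)$$

for some linear $\varphi:V\to A$. Put $f:=\varphi(\xi)$, which is nonzero by Lemma 1(b). Taking $x=\xi$ gives the first of the relations

$$T_zy=\langle y,z\rangle f,\qquad T_yx\equiv\ell(x)y\qquad(y,z\in M,\ x\in V).\tag{2}$$

Substituting it into the formula for $T_zT_yx$ shows that $\varphi(x)=\ell(x)f$ for a linear functional $\ell$, and gives the second. Note that $\ell(B)=\{0\}$ and $\ell(\xi)=1$.

*Step 3: coordinates.* The operator $[D,T_y]$ belongs to $\mathfrak n$ and induces zero on $B/A$, so it is some $T_{y'}$. Applying it to $\xi$ and to $z\in M$, and using (2), we find

$$y'=\bar Dy+y,\qquad\langle y',z\rangle=\langle y,z\rangle-\langle y,\bar Dz\rangle.$$

Thus $\bar D$ is skew. After subtracting an element of $\mathfrak{so}(M)$ from $D$, we have $\bar D=0$ and $[D,T_y]=T_y$.

Now $(D-1)D(D+1)=0$. Hence $V=A\oplus\ker D\oplus E$, where $E$ is the eigenspace for $-1$ and $B=A\oplus\ker D$. Identify $\ker D$ with $M$ through $B/A$, and write vectors as $(a,z,b)$. Since $T_y$ raises the eigenvalue of $D$ by one, (2) becomes

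$$T_y(a,z,b)=\big(\langle y,z\rangle f,\ \ell(b)y,\ 0\big).\tag{3}$$

*Step 4: a description of $K$.* For $x\in K$ and a unit vector $y$, the points $2t^{-2}e^{tT_y}x$ converge to $\ell(x)f$ as $t\to\infty$. It follows that $f\in F$ and that $\ell\ge0$ on $K$.

Let $K_E:=K\cap E$. By Lemma 1(a), the coordinate projections map $K$ onto $F$ and onto $K_E$. In particular $K_E$ is identified with $\widehat K$, and $K\cap(A\oplus E)=F\oplus K_E$. When $\ell(b)>0$, we may apply the automorphism $e^{T_y}$ with $y=-z/\ell(b)$ to obtain

$$(a,z,b)\in K\iff b\in K_E\ \text{ and }\ a-\frac{\|z\|^2}{2\ell(b)}f\in F.\tag{4}$$

Also $K\cap B=F$. Indeed, if $(a,z,0)\in K$, then $T_z^2$ annihilates this point, and Lemma 1(b) gives $\|z\|^2f=0$.

*Step 5: splitting.* Since $\mathfrak p$ has positive codimension, there is an $L\in\mathbf{LL}(K)$ with $L(A)\not\subseteq A$. On $A$ we have $[T_y,L]=T_yL$, which takes values in $\mathbb Rf$ by (1) and (3). Thus $[T_y,L]\in\mathfrak p$ for every $y$, and for some $y$ its restriction to $A$ has rank one. Lemma 1(c) gives

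$$F=K_1\oplus\mathbb R_+f.$$

We cannot have $L(B)\subseteq B$, for then every $e^{tL}$ would preserve $K\cap B=F$. By (1), there is therefore a $y\in\ker D$ with $Ly\notin B$. The operator that $[T_y,L]$ induces on $V/B$ is $x+B\mapsto-\ell(x)Ly+B$, of rank one. Applying Lemma 1(c) to $\widehat K\cong K_E$ gives

$$K_E=\mathbb R_+e\oplus K_2,\qquad\ell(e)=1,\qquad\ell(K_2)=\{0\}.$$

The cone $\Lambda:=\{(\lambda f,z,\mu e)\mid\lambda,\mu\ge0,\ 2\lambda\mu\ge\|z\|^2\}$ is a Lorentz cone of dimension $m+2$ with extreme ray $\mathbb R_+f$. By (4), the cones $K$ and $K_1\oplus\Lambda\oplus K_2$ agree where $\ell>0$. Each is the closure of that part, so they are equal. ☐

For example, in the real positive-semidefinite cone of order $k+l$, a face of order $k$ has a conjugate of order $l$, and $m=kl$. The Lyapunov rank is $(k+l)^2=k^2+l^2+2m$, so only the $\binom m2$ rotations are missing.

Eliminating the conjugate face answers our original question.

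**Corollary 1.** *If $F$ is a nontrivial face of codimension $c$ in a proper cone $K$, then*

$$\beta(K)\le\beta(F)+\binom{c+1}2.$$

*Equality holds if and only if either $K=F\oplus\mathbb R_+e$ for some $e$, or $K=K_1\oplus\Lambda$ and $F=K_1\oplus\mathbb R_+f$ for an extreme ray $\mathbb R_+f$ of a Lorentz cone $\Lambda$ of dimension $c+1\ge3$.*

*Proof.* Let $d:=\dim F^\triangle=c-m\ge1$. By Theorem 1,

$$\beta(F^\triangle)+\frac{m(m+3)}2\le\binom d2+\binom{m+2}2=\binom{c+1}2-(d-1)(m+1).$$

Now apply Theorem 2. Equality holds exactly when it holds there and $d=1$. ☐

**Theorem 3.** *If a proper cone $K$ has a maximal chain of faces of type $(c_1,\ldots,c_r)$, then*

$$\beta(K)\le\sum_{k=1}^r\binom{c_k+1}2,$$

*with equality if and only if $K$ is a direct sum of Lorentz cones.*

*Proof.* We have $\beta(F_1)=c_1=1$, and Corollary 1 bounds each later difference $\beta(F_k)-\beta(F_{k-1})$.

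A face of a direct sum of Lorentz cones takes from each summand either zero, a ray, or everything. It is therefore again such a sum. Along a maximal chain one summand changes at a time, so $\mathcal L^j_+$ contributes the jumps $1$ and $j-1$ when $j\ge2$, and the single jump $1$ when $j=1$. Its contribution to the bound is $1+\binom j2=\beta(\mathcal L^j_+)$, and equality holds.

Conversely, equality for $K$ forces equality at every step. By induction $F_{r-1}$ is a direct sum of Lorentz cones. Corollary 1 then expresses $K$ as the direct sum of a face of $F_{r-1}$ and one more Lorentz cone. ☐

## 4 Equations of higher degree

Let $I(K)$ be the ideal of real polynomials in $(x,s)$ that vanish on $C(K)$. It is bihomogeneous, because $x$ and $s$ can be scaled independently. Define $\beta_{p,q}(K)$ to be the dimension of its part of degree $p$ in $x$ and $q$ in $s$, so that $\beta_{1,1}=\beta$. We will extend Theorem 3 to these numbers. The first task is to find coordinates suited to a face.

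**Lemma 4.** *Let $F$ be an exposed face of codimension $c\ge1$ in a proper cone $K$, and let $A=\operatorname{span}(F)$. The functionals vanishing on $A$ have a basis $w_1,\ldots,w_c$ with the following properties.*

1. *The functional $w_c$ is nonnegative on $K$ and exposes $F$.*
2. *For $1\le i\le c$, the subspace $V_i:=\{w_1=\cdots=w_{i-1}=0\}$ meets $\operatorname{int}(K)$.*
3. *Let $C_i:=\{(x,s)\in C(K\cap V_i)\mid w_c(x)>0\}$, where $K\cap V_i$ is regarded as a proper cone in $V_i$. If $Q$ is a polynomial and $w_iQ$ vanishes on $C_i$, then so does $Q$.*

*Proof.* Choose $w_c$ first. The third property is then automatic for $i=c$.

Suppose that $V_i$ has been constructed and $i<c$. From each of the finitely many irreducible components of the Zariski closure of $C_i$, pick a point $(x_j,s_j)\in C_i$. None of the $x_j$ lies in $A$. Since $\dim(V_i/A)\ge2$, some $\eta\in V_i\cap\operatorname{int}(K)$ avoids all of the subspaces $A+\mathbb Rx_j$. Then no $x_j$ lies in $A+\mathbb R\eta$.

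Choose $w_i$ to vanish on $A+\mathbb R\eta$ and at no $x_j$. It vanishes identically on no component, which gives the third property, and $\eta\in V_{i+1}$ gives the second. Each $w_i$, including $w_c$, is nonzero on $V_i$, so the functionals are independent. ☐

After choosing a complement to $A$, we have coordinates $x=(a,w)$ and dual coordinates $s=(\alpha,\omega)$, in which $\alpha$ is the restriction of $s$ to $A$. A complementary pair for $F$ need not extend to one for $K$, but it can be approximated in two useful ways.

**Lemma 5.** *Let $(a^0,\alpha^0)\in C(F)$ and $\theta\in\mathbb R^{c-1}$. There are two sequences in $C(K)$ along which*

$$(a,\alpha,w,\omega_1,\ldots,\omega_{c-1})\to(a^0,\alpha^0,0,\theta).$$

*Along the first, $\omega_c\to\infty$. Along the second, $w_c>0$.*

*Proof.* Declare the coordinates orthonormal, and use Proposition 3 to write

$$v_t:=(a^0-\alpha^0,-\theta,-t)=x_t-s_t,\qquad(x_t,s_t)\in C(K).$$

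The point of $F$ nearest to $v_t$ is $a^0$ for every $t$. Since $s_t=x_t-v_t$, the required limit holds whenever $x_t\to a^0$.

The point $x_t$ depends continuously on $t$ and minimizes $\frac12\|x-v_0\|^2+t\,w_c(x)$ over $K$. Thus

$$\tfrac12\|x_t-v_0\|^2+t\,w_c(x_t)\le\tfrac12\|a^0-v_0\|^2.$$

As $t\to\infty$, the points $x_t$ stay bounded. Every cluster point lies in $F$ and is at least as close to $v_0$ as $a^0$ is. Hence $x_t\to a^0$, while $\omega_c=w_c(x_t)+t\to\infty$.

For very negative $t$ the minimum is negative, so $w_c(x_t)>0$. If this holds for all $t$, the same sequence serves twice. Otherwise let $t_0$ be the least $t$ with $w_c(x_t)=0$. Then $x_{t_0}\in F$, so $x_{t_0}=a^0$, and we let $t$ increase to $t_0$. ☐

Order the monomials $w^\mu\omega^\nu$ by comparing the vectors

$$(\nu_c,\ -\mu_1,\nu_1,\ \ldots,\ -\mu_{c-1},\nu_{c-1},\ -\mu_c)\tag{5}$$

lexicographically. Call the product $w_i\omega_j$ *forbidden* if $j<i$ or $j=c$. There are $\binom{c+1}2$ forbidden products. A monomial divisible by none of them is *standard*.

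**Lemma 6.** *Regard a nonzero $Q\in I(K)$ as a polynomial in $(w,\omega)$, and let $g(a,\alpha)w^\mu\omega^\nu$ be its leading term under (5). If $w^\mu\omega^\nu$ is standard, then $g\in I(F)$.*

*Proof.* Suppose first that $\nu_c>0$, so that $\mu=0$ and $\nu_c$ is the degree of $Q$ in $\omega_c$. Divide $Q$ by $\omega_c^{\nu_c}$ and follow the first sequence of Lemma 5. We find that the coefficient of $\omega_c^{\nu_c}$ in $Q$ vanishes at $(a^0,\alpha^0,0,\theta)$ for every $(a^0,\alpha^0)\in C(F)$ and every $\theta$. As a polynomial in $\theta$, it has $g(a^0,\alpha^0)$ among its coefficients. Hence $g\in I(F)$.

If $\nu_c=0$, then $Q$ does not involve $\omega_c$. We prove the conclusion, by downward induction on $i$, for every polynomial $Q$ in

$$a,\ \alpha,\ w_i,\ldots,w_c,\ \omega_i,\ldots,\omega_{c-1}$$

that vanishes on $C_i$ and has a standard leading monomial. The case $i=1$ is the one we need.

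By (5), $w_i^{\mu_i}$ divides $Q$. Lemma 4 lets us cancel it, so assume that $\mu_i=0$. If $\mu=0$, as must happen when $i=c$, follow the second sequence of Lemma 5 for the cone $K\cap V_i$. This gives $Q(a^0,\alpha^0,0,\theta)=0$ for all $\theta\in\mathbb R^{c-i}$, and again $g\in I(F)$.

Otherwise $\mu_k>0$ for some $k>i$. Since $w_k\omega_i$ is forbidden, $\nu_i=0$. By (5), the polynomial $Q|_{w_i=0}$ does not involve $\omega_i$, and it has the same leading term as $Q$. Proposition 3 extends every pair in $C_{i+1}$ to a pair in $C_i$ with $w_i=0$. Thus $Q|_{w_i=0}$ vanishes on $C_{i+1}$, and the induction hypothesis applies. ☐

To count standard monomials by bidegree, put $Y:=1/(1-u)$ and $Z:=1/(1-v)$. A monomial in $\omega$ alone is always standard. If instead $w_i$ is the last of the $w$ variables to appear, then the available $\omega$ variables are $\omega_i,\ldots,\omega_{c-1}$. The generating function is therefore

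$$S_c:=Z^c+(Y-1)\sum_{i=1}^cY^{i-1}Z^{c-i}=\frac{(Y-1)Y^c-(Z-1)Z^c}{Y-Z}.\tag{6}$$

**Theorem 4.** *Suppose that a proper cone $K$ of dimension $n$ has a maximal chain of faces of type $(c_1,\ldots,c_r)$. Let $b_{p,q}$ be the coefficient of $u^pv^q$ in*

$$(YZ)^n-S_{c_1}S_{c_2}\cdots S_{c_r}.$$

*Then $\beta_{p,q}(K)\le b_{p,q}$ for all $p,q$. Moreover, the following are equivalent.*

(a) *Equality holds for some $p,q\ge1$.*

(b) *Equality holds for all $p,q$.*

(c) *$K$ is a direct sum of Lorentz cones.*

*Proof.* Apply Lemma 4 to each pair $F_{k-1}\subsetneq F_k$. This divides the coordinates into $r$ blocks, the $k$th having $c_k$ primal and $c_k$ dual variables. Order monomials first by total degree, then by (5) in block $r$, then by (5) in block $r-1$, and so on. Let $J$ be the ideal generated by the forbidden products of all of the blocks. Its dimension in bidegree $(p,q)$ is $b_{p,q}$.

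We claim that

$$\operatorname{in}(I(K))\subseteq J.\tag{7}$$

Take a nonzero bihomogeneous $Q\in I(K)$, and consider the part of its leading monomial that comes from block $r$. If this part is not standard, then the monomial lies in $J$. If it is standard, then its coefficient $g$ lies in $I(F_{r-1})$ by Lemma 6. This is impossible for $r=1$, and for $r>1$ the leading monomial of $g$ lies in $J$ by induction. This proves (7), and the inequality follows from Proposition 4.

If (c) holds, then $\beta(K)=\sum_k\binom{c_k+1}2=b_{1,1}$ by Theorem 3. The two ideals in (7) thus agree in bidegree $(1,1)$, where $J$ is generated. They are therefore equal, which gives (b). Clearly (b) implies (a).

Suppose that (a) holds, and exclude the trivial case $n=1$. The ideals in (7) agree in bidegree $(p,q)$. Since $J$ is generated in bidegree $(1,1)$, they agree in every bidegree $(p',q')$ with $p'\ge p$ and $q'\ge q$. Hence they define the same subscheme $X_0$ of $\mathbb P^{n-1}\times\mathbb P^{n-1}$.

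The generators of $J$ are squarefree monomials, so $X_0$ is a reduced union of products of coordinate subspaces. A section of $\mathcal O(1,1)$ on $X_0$ restricts to a bilinear form on each of these products. It is consequently determined by its values at the coordinate points $(e_i,e_j)\in X_0$. These points correspond to the monomials $x_is_j\notin J$, of which there are $n^2-b_{1,1}$.

Let $X$ be the subscheme defined by $I(K)$. A bilinear form that gives the zero section on $X$ vanishes on $C(K)$. Proposition 4 now yields

$$n^2-\beta(K)\le\dim H^0(X,\mathcal O(1,1))\le\dim H^0(X_0,\mathcal O(1,1))\le n^2-b_{1,1}.$$

So equality holds in Theorem 3, and (c) follows. ☐

Often only the length of some chain of faces is known. That is enough for a tight bound.

**Corollary 2.** *Let $K$ be a proper cone of dimension $n$ having a chain of $r\ge2$ nonzero faces, where $K$ itself may be counted. For any $p,q\ge1$,*

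$$\beta_{p,q}(K)\le\beta_{p,q}\left(\mathcal L^{n-r+2}_+\oplus\mathbb R^{r-2}_+\right),$$

*with equality if and only if the two cones are isomorphic. In particular,*

$$\beta(K)\le\binom{n-r+2}2+r-1.$$

*Proof.* Refine the chain to a maximal one, whose type has at least $r$ entries. With $S_0=1$, formula (6) gives

$$S_aS_b-S_{a-1}S_{b+1}=(Y-1)(Z-1)(YZ)^{a-1}\sum_{j=0}^{b-a}Y^jZ^{b-a-j}\qquad(1\le a\le b).$$

The right side has a positive coefficient in every bidegree with $p,q\ge1$, and no negative coefficients. Moving one unit from any other entry of the type to a largest entry therefore strictly increases $b_{p,q}$.

Up to order, such moves lead to the type $(n-r+1,1,\ldots,1)$ with $r$ entries. By the proof of Theorem 3, the only direct sum of Lorentz cones with this type is $\mathcal L^{n-r+2}_+\oplus\mathbb R^{r-2}_+$, up to isomorphism. Apply Theorem 4. ☐

The last bound is Orlitzky's when $r=2$. When $r=n$, it extends the polyhedral bound of Gowda and Tao to every proper cone having a complete flag of faces. By a theorem of Ito and Lourenço [8], one may always take $r$ to be the Carathéodory number of $K$ when $n\ge2$.

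We close with a consequence for the algebraic difficulty of cone programming. Let $K$ be semialgebraic and $1\le k\le n-1$. Define $\delta_k(K)$ to be the number of complex zeros of $I(K)$ in $\mathbb P^{n-1}\times\mathbb P^{n-1}$ that satisfy $k-1$ generic linear equations in $x$ and $n-k-1$ in $s$. For the real positive-semidefinite cone, these are the algebraic degrees of semidefinite programming of Nie, Ranestad, and Sturmfels [12], summed over the possible ranks. See [13] for the underlying geometry of general semialgebraic convex sets.

**Corollary 3.** *If a semialgebraic proper cone $K$ has a maximal chain of faces of type $(c_1,\ldots,c_r)$, then for $1\le k\le n-1$ the number $\delta_k(K)$ is at least the coefficient of $t^k$ in*

$$\prod_{j=1}^r\left(1+t+\cdots+t^{c_j}\right).$$

*Equality holds for direct sums of Lorentz cones.*

*Proof.* By Proposition 3, $C(K)$ is semialgebraically homeomorphic to $\mathbb R^n$. Thus $I(K)$ and its initial ideal both define affine varieties of dimension $n$. The numbers $\delta_k(K)$ are coefficients of the multidegree of the radical ideal $I(K)$. Multidegree is unchanged by passing to an initial ideal, and for a monomial ideal it counts the top-dimensional coordinate subspaces with positive multiplicities [10, Section 8.5].

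By (7), it suffices to count the $n$-dimensional components of the zero set of $J$ that have $k$ primal coordinates. In a block of size $c$, the maximal sets of variables containing no forbidden pair are

$$\{\omega_1,\ldots,\omega_c\}\quad\text{and}\quad\{w_1,\ldots,w_i,\omega_i,\ldots,\omega_{c-1}\}\quad(1\le i\le c).$$

Each has $c$ members, and they contain $0,1,\ldots,c$ primal variables respectively. Multiplying over the blocks gives the bound. For a direct sum of Lorentz cones the initial ideal is $J$ itself, and all of the multiplicities are one. ☐
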